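# A Correction and a Short Proof of Asymptotic Normality for the Treatment Ignorant Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we want to know whether a polite email gets a faster reply. Politeness is determined by the text, so adjusting for the whole text destroys overlap. Gui and Veitch adjust only for the two fitted conditional outcomes. Their main theorem says that the resulting estimator is $\sqrt n$-normal whenever the outcome model has error $o(n^{-1/4})$. This theorem cannot be proved at full strength, because it is false. We give an example that meets all of its hypotheses and in which the estimation error has exact order $n^{-1/3}$. We then give a one-page proof of a corrected theorem. A single identity exhibits a missing bias term. The claimed limit law follows if the fitted propensity score is truncated and the error of the outcome model carries little information about treatment. The proof needs only two moments and invokes no theorem on double machine learning.

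## 1 Introduction

We study how to estimate the effect of a property of a document, such as its tone, on a later outcome. Other properties, such as its topic, may confound the comparison. Yet we cannot adjust for the full document, because it determines the treatment.

The treatment ignorant (TI) estimator of Gui and Veitch (2023) has three stages. It learns the pair $\eta(X)$ of conditional outcomes, regresses the treatment on the learned pair $\hat\eta(X)$, and inserts both fits into a doubly robust formula. Their main result, Theorem 2, is a central limit theorem for this estimator. Its proof checks six groups of conditions and then appeals to Theorem 5.1 of Chernozhukov et al. (2018), which rests on a general theory of orthogonal scores.

Computing the error directly is much shorter. It also reveals a term, linear in $\hat\eta-\eta$, that the published hypotheses do not make negligible. **So we do not prove the theorem as published. We disprove it and prove a corrected version.** Specifically:

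1. We expand the TI-estimator around the true effect. This gives a necessary and sufficient condition for it to have the claimed influence curve.
2. We recover the claimed limit law, at the original learning rates and with weaker moment assumptions, under two added conditions. Both hold whenever the theorem of Chernozhukov et al. applies in the way the published proof requires.
3. We show that neither added condition can simply be dropped, and that no other estimator can attain the claimed limit under the original hypotheses.

**Related work.** Adjustment for conditional outcomes goes back to the prognostic score of Hansen (2008). Benkeser, Cai and van der Laan (2020) regress treatment on a fitted outcome model and obtain a normal limit under further regularity conditions. It is known that a learned adjustment variable can have a first-order effect. See Hahn and Ridder (2013) and, closest to our setting, Christgau, Lundborg and Hansen (2024), Waagepetersen et al. (2026) and Aradillas Fernández et al. (2026). These three papers treat more general representations by passing through a target that depends on the representation. Our calculation needs neither that intermediate target nor its regression functions.

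Two devices in our proof are borrowed. The conditional use of Chebyshev's inequality is standard for cross-fitting (Chernozhukov et al., 2018; Kennedy, Balakrishnan and G'Sell, 2020). Conditioning on the learned and true features together comes from work on adaptive debiased learning (van der Laan et al., 2023, 2025; Aradillas Fernández et al., 2026), and condition (4.3) below is a version of that idea.

Neubrander, Tierney and Volfovsky (2026) report overlap failures of the TI-estimator in experiments. In our main counterexample, by contrast, the learned representation has strict overlap. We know of no earlier counterexample to the theorem.

## 2 Notation and Problem Setup

We observe $n$ independent copies of $(A,X,Y)$. Here $X$ is a text, $A\in\{0,1\}$ is a treatment that may be a function of $X$, and $Y$ is an integrable outcome. As in Gui and Veitch (2023), the intended and perceived treatments coincide.

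In their causal model, the text consists of a part $X_A$ that only signals the treatment and a confounding part $W=(X_{A\wedge Z},X_Z)$, with $0<\Pr(A=1\mid W)<1$. The outcome is $Y=h(A,W,N)$, where $N$ is exogenous noise independent of $(A,X)$. Put

$$
Q_a=\int h(a,W,\nu)\,dP_N(\nu),\qquad \eta=(Q_0,Q_1),\qquad U=Y-Q_A,
$$

and let $p=\Pr(A=1)$ and $g=\Pr(A=1\mid\eta)$. We usually omit the argument $X$.

## 3 Identification and Causal Estimand

The noise $N$ remains independent of $W$ when we intervene on $A$, so $\mathbb E[Y\mid W,\mathrm{do}(A=a)]=Q_a$. The controlled direct effect $\tau$ and the residual $U$ therefore satisfy

$$
\tau=\mathbb E[Q_1-Q_0\mid A=1],\qquad \mathbb E[U\mid A,X]=0. \tag{3.1}
$$

The tower property gives $0<g<1$ and $\mathbb E[Y\mid A=a,\eta]=Q_a$. Thus $\tau$ is the quantity $\tau^{\mathrm{CDE}}$ of Gui and Veitch's identification theorem. From now on, (3.1) is all we use of the causal model.

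## 4 Method

### 4.1 The TI-estimator and the published claim

Split the sample into a fixed number of folds $I_1,\dots,I_K$. On each fold we use fitted functions $\hat\eta=(\hat Q_0,\hat Q_1)$ and $\hat g$ that are independent of the data in that fold. The fitted propensity score $\hat g$ is a function of $\hat\eta$.

We write $P$ and $\|\cdot\|$ for the mean and $L^2$ norm over a fresh observation, with the fitted functions held fixed. With the same convention, define

$$
\tilde g=\Pr(A=1\mid\hat\eta),\qquad \bar g=\Pr(A=1\mid\eta,\hat\eta).
$$

Conditions on fitted functions apply to every fold, and we show the fold index only where it is needed. Set

$$
\omega=\frac{A-g}{1-g},\qquad \hat\omega=\frac{A-\hat g}{1-\hat g},\qquad \Delta=\hat Q_0-Q_0,\qquad \hat p=\frac1n\sum_i A_i .
$$

The TI-estimator and its proposed influence curve are

$$
\hat\tau=\frac1{n\hat p}\sum_{i}\hat\omega_i\bigl(Y_i-\hat Q_0(X_i)\bigr),\qquad
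\phi=\frac{\omega(Y-Q_0)-A\tau}{p}. \tag{4.1}
$$

The source prints the last term of $\phi$ as $A\tau$. We use $A\tau/p$, which centers $\phi$ and matches the source's variance estimator. The two agree in our main counterexample.

Theorem 2 of Gui and Veitch asserts that $\hat\tau$ is consistent and that $\sqrt n(\hat\tau-\tau)\to\mathcal N(0,\sigma^2)$ in law, with $\sigma^2=\mathbb E\phi^2$. Its hypotheses are:

- **(G1)** $\mathbb E\|\hat\eta-\eta\|^2=o(n^{-1/2})$.
- **(G2)** $g=f(\eta)$ for an $L$-Lipschitz function $f$ on $\mathbb R^2$, and $\varepsilon\le g\le1-\varepsilon$ for some $\varepsilon>0$.
- **(G3)** $\mathbb E[(\hat g-\tilde g)^2\mid\hat\eta(X)]=O(n^{-1/2})$, with a uniform constant as in their proof.
- **(G4)** $Y$ and $\hat\eta-\eta$ have bounded $q$th moments for some $q>2$, $\mathbb E[U^2\mid\eta]$ is bounded, and $\mathbb EU^2>0$.

Their proof also takes $\tilde g=f(\hat\eta)$, with the same $f$. We call this the *common link* property. Theorem 1 and Proposition 2 apply whether or not it is read as part of (G2).

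### 4.2 Validity

Conditions 1–4 below follow from (G1)–(G4) by Markov's inequality. The two additions are condition 5 and, for the last part, (4.3).

**Theorem 1.** *Suppose that:*

1. $\|\hat\eta-\eta\|=o_P(n^{-1/4})$;
2. *(G2) holds;*
3. $\|\hat g-\tilde g\|=O_P(n^{-1/4})$;
4. $\mathbb EY^2<\infty$;
5. *(Truncation)* $0\le\hat g\le1-\varepsilon$.

*Then the following hold.*

**(a)** *The estimator $\hat\tau$ is consistent.*

**(b)** *If $\|\hat g-g\|=o_P(1)$, which is automatic under a common link, then*

$$
\hat\tau-\tau=\frac1n\sum_i\phi_i+B_n+o_P(n^{-1/2}),\qquad
B_n=-\frac1p\sum_{j=1}^K\frac{|I_j|}{n}\,P\bigl[\hat\omega^{(j)}\Delta^{(j)}\bigr]. \tag{4.2}
$$

*In this case $\hat\tau$ is asymptotically linear with influence curve $\phi$ if and only if $B_n=o_P(n^{-1/2})$.*

**(c)** *If*

$$
\|\bar g-g\|=O_P(n^{-1/4}), \tag{4.3}
$$

*then (4.2) holds with $B_n=o_P(n^{-1/2})$, and $\sqrt n(\hat\tau-\tau)\to\mathcal N(0,\sigma^2)$ in law.*

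Appendix A contains the proof.

Condition (4.3) asks that the learned representation really be treatment ignorant: once $\eta$ is known, $\hat\eta$ should reveal little more about $A$. It holds exactly if $\hat\eta$ is a function of $\eta$, or more generally if $A$ and $\hat\eta$ are independent given $\eta$. Part (c) needs no common link.

*Remark.* It suffices that condition 5 hold with probability tending to one, since truncating $\hat g$ changes nothing on that event. Also, if $Q_0$ takes finitely many values, conditions 1–5 already give $B_n=o_P(n^{-1/2})$ (Appendix C). In that case a common link yields the claimed limit without (4.3).

## 5 Counterexamples

The published proof applies the theorem of Chernozhukov et al. with covariate $\eta(X)$. That theorem requires the fitted nuisances to be functions of the covariate. But $\hat Q_0(X)$ need not be a function of $\eta(X)$, and the weight $\omega$ is only guaranteed to be orthogonal to functions of $\eta(X)$. We now show that this gap cannot be filled.

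Let $W=(W_1,W_2)$ be uniform on the unit circle, and let

$$
\Pr(A=1\mid W)=\frac12+\frac{W_1+W_2}{4},\qquad X=(A,W). \tag{5.1}
$$

Let $U$ be standard normal and independent of $X$. This fits Section 2 with $X_A=A$, $X_Z=W$ and $X_{A\wedge Z}$ constant. The probability in (5.1) lies in $[1/8,7/8]$, and $p=1/2$. The proofs for this section are in Appendix B.

### 5.1 The TI-estimator has first-order bias

**Proposition 2.** *Let $Y=W_1+U$, so that $Q_0=Q_1=W_1$ and $\tau=0$. Choose $t=t_n>0$ with $n^{1/4}t\to0$ and $n^{1/2}t\to\infty$, and put*

$$
\hat Q_0=\hat Q_1=(\cos t+\sin t)(W_1\cos t+W_2\sin t).
$$

*Let $\hat g$ be any estimate with values in $[0,7/8]$ that satisfies (G3). The exact choice $\hat g=\tilde g$ is allowed. Then (G1)–(G4), the common link property and truncation all hold, but*

$$
\frac{\hat\tau-\tau}{t_n}\to-(4-2\sqrt3)\quad\text{in probability}.
$$

*In particular, $\sqrt n(\hat\tau-\tau)\to-\infty$ in probability.*

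For example, take $t_n=n^{-1/3}$. The fitted model never looks at $X_A$. It only puts a small weight on $W_2$, which predicts treatment but does not affect the outcome. Condition (4.3) fails because $(\eta,\hat\eta)$ determines $W$, so $\bar g-g=W_2/4$.

### 5.2 No other estimator attains the claimed limit

The obstruction remains even with a learner that converges at the parametric rate.

**Proposition 3.** *Let $Y=c+\tau A+\theta\cdot W+U$, where $\beta=(c,\tau,\theta_1,\theta_2)$ ranges over the open ball of radius $1/10$ about $(0,0,1,-1)$. There are learners that satisfy (G1)–(G4) and truncation at every $\beta$, with $\mathbb E\|\hat\eta-\eta\|^2=O(1/n)$. However, no sequence of estimators $T_n$ has $\sqrt n(T_n-\tau)\to\mathcal N(0,\sigma^2(\beta))$ in law at every $\beta$.*

## 6 Discussion

Because $\hat\eta$ is two-dimensional, $\Pr(A=1\mid\hat\eta)$ is easy to learn. The bias, however, depends on the distance from $\hat g$ to $\Pr(A=1\mid\eta,\hat\eta)$. These two propensity scores can stay apart however close $\hat\eta$ is to $\eta$. Once they are distinguished, the asymptotic analysis is elementary.

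The corrected theorem has limitations. Condition (4.3) involves the unknown $\eta$, and we do not claim that fine-tuned language models satisfy it. Gui and Veitch observe coverage between 57% and 87% for nominal 95% intervals, with bias that grows with the error of the outcome model. This is consistent with (4.2), although we have not shown that $B_n$ is the cause.

## Appendix A. Proof of Asymptotic Normality

*Proof of Theorem 1.* We have $\omega=1-(1-A)/(1-g)$, and likewise for $\hat\omega$. So both weights equal $1$ when $A=1$, and

$$
|\omega|,\ |\hat\omega|\le\varepsilon^{-1},\qquad |\hat\omega-\omega|\le\varepsilon^{-2}|\hat g-g|. \tag{A.1}
$$

Since $\varepsilon\,\mathbb E|\eta|^2\le\mathbb EQ_A^2\le\mathbb EY^2$, the variables $\eta$, $U$ and $\phi$ are square integrable.

Substitute $Y=Q_0+A(Q_1-Q_0)+U$ in (4.1). This gives $p\phi=\omega U+A(Q_1-Q_0-\tau)$ and the identity

$$
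\hat\omega(Y-\hat Q_0)-A\tau=p\phi+R,\qquad R=(\hat\omega-\omega)U-\hat\omega\Delta. \tag{A.2}
$$

By (3.1), $P\phi=0$ and $PR=-P[\hat\omega\Delta]$. Write $\bar\phi=n^{-1}\sum_i\phi_i$. Averaging (A.2) over the sample gives

$$
\hat p\,(\hat\tau-\tau)=p\,(\bar\phi+B_n)+\frac1{\sqrt n}\sum_{j=1}^K S_j,\qquad
S_j=\frac1{\sqrt n}\sum_{i\in I_j}(R_i-PR). \tag{A.3}
$$

Given the functions fitted for fold $j$, the sum $S_j$ has mean zero and variance at most $\|R\|^2$. Chebyshev's inequality therefore yields

$$
\Pr(|S_j|>\delta)\le\mathbb E\min\bigl(1,\|R\|^2/\delta^2\bigr). \tag{A.4}
$$

By (A.1) and $|\hat g-g|\le1$, for every $M\ge0$,

$$
\|R\|\le\varepsilon^{-2}\bigl(M\|\hat g-g\|+\|U\mathbf 1_{|U|>M}\|\bigr)+\varepsilon^{-1}\|\Delta\|. \tag{A.5}
$$

**(a)** Taking $M=0$ gives $\|R\|=O_P(1)$, so $S_j=O_P(1)$ by (A.4). Also $|P[\hat\omega\Delta]|\le\varepsilon^{-1}\|\Delta\|$, so $B_n=o_P(1)$. Since $\bar\phi\to0$ and $\hat p\to p>0$ in probability, (A.3) gives consistency.

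**(b)** Under a common link, $\|\hat g-g\|\le\|\hat g-\tilde g\|+L\|\hat\eta-\eta\|=o_P(1)$.

Now assume only that $\|\hat g-g\|=o_P(1)$. Letting $n\to\infty$ and then $M\to\infty$ in (A.5) gives $\|R\|=o_P(1)$. Hence $S_j=o_P(1)$ by (A.4). Divide (A.3) by $\hat p$. Since $p/\hat p=1+O_P(n^{-1/2})$ and $\bar\phi+B_n=o_P(1)$, we obtain (4.2).

**(c)** Let $\Pi$ be conditional expectation given $\hat\eta$, the orthogonal projection onto functions of $\hat\eta$. Then $\tilde g=\Pi\bar g$, and $\Pi g$ is at least as close to $g=f(\eta)$ as $f(\hat\eta)$ is. Therefore

$$
\|\tilde g-g\|\le\|\Pi(\bar g-g)\|+\|\Pi g-g\|\le\|\bar g-g\|+L\|\hat\eta-\eta\|.
$$

By conditions 1 and 3 and (4.3), the four functions $g,\tilde g,\bar g,\hat g$ are thus within $O_P(n^{-1/4})$ of one another. In particular, (b) applies.

Both $\hat g$ and $\Delta$ are functions of $(\eta,\hat\eta)$. Conditioning on this pair and applying Cauchy–Schwarz gives

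$$
\bigl|P[\hat\omega\Delta]\bigr|=\Bigl|P\Bigl[\frac{\bar g-\hat g}{1-\hat g}\,\Delta\Bigr]\Bigr|
\le\varepsilon^{-1}\|\bar g-\hat g\|\,\|\Delta\|=o_P(n^{-1/2}).
$$

So $\sqrt n(\hat\tau-\tau)=\sqrt n\,\bar\phi+o_P(1)$, and the central limit theorem for i.i.d. variables finishes the proof. ∎

The same identity handles the variance estimate. Let $\hat\sigma$ be the root mean square of the values

$$
\frac{\hat\omega_i(Y_i-\hat Q_0(X_i))-A_i\hat\tau}{\hat p}=\frac{p\phi_i+R_i-A_i(\hat\tau-\tau)}{\hat p}.
$$

In case (b), Markov's inequality, applied conditionally on each fold's fitted functions, gives $n^{-1}\sum_iR_i^2=o_P(1)$. The triangle inequality and the law of large numbers then give $\hat\sigma\to\sigma$ in probability. If $\sigma>0$, the interval $\hat\tau\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ therefore has limiting coverage $1-\alpha$ in case (c). In Proposition 2 its coverage tends to zero.

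## Appendix B. Proofs for the Counterexamples

For $\theta\ne0$, the law of $W$ is invariant under reflection in the line spanned by $\theta$. Hence $\mathbb E[W\mid\theta\cdot W]=(\theta\cdot W)\,\theta/|\theta|^2$, and (5.1) gives

$$
\Pr(A=1\mid\theta\cdot W)=\frac12+\frac{\theta_1+\theta_2}{4|\theta|^2}\,\theta\cdot W. \tag{B.1}
$$

*Proof of Proposition 2.* Put $\theta(t)=(\cos t+\sin t)(\cos t,\sin t)$. Then $Q_a=\theta(0)\cdot W$ and $\hat Q_a=\theta(t)\cdot W$. Along this curve, $\theta_1+\theta_2=|\theta|^2$. So for small $t$, (B.1) gives

$$
g=\frac12+\frac{Q_0}4,\qquad \tilde g=\frac12+\frac{\hat Q_0}4 .
$$

Both lie in $[1/8,7/8]$, because $|\theta(t)|\le\sqrt2$. This proves (G2) and the common link property, with $\varepsilon=1/8$ and with $f(u,v)$ equal to $1/2+u/4$ clipped to that interval.

Since $\theta'(0)=(1,1)$, we have

$$
\Delta=t(W_1+W_2)+O(t^2)
$$

uniformly on the circle, which gives (G1). Condition (G4) holds because $W$ and $\Delta$ are bounded and $U$ is an independent standard normal. Condition (G3) and truncation hold by the choice of $\hat g$.

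Theorem 1(b) now applies, and $\|\hat\omega-\omega\|=o_P(1)$ by (A.1). By (5.1), $\mathbb E[\omega\mid W]=W_2/(2-W_1)$. Hence, in probability,

$$
\frac{P[\hat\omega\Delta]}{t}\to\mathbb E\,\frac{W_2(W_1+W_2)}{2-W_1}
=\frac1{2\pi}\int_0^{2\pi}\frac{\sin^2s}{2-\cos s}\,ds=2-\sqrt3 .
$$

The term in $W_1W_2$ vanishes by symmetry. The last integrand equals $2+\cos s-3/(2-\cos s)$, and $1/(2-\cos s)$ has mean $1/\sqrt3$.

Since $p=1/2$, we get $B_n/t\to-(4-2\sqrt3)$. The other terms of (4.2) are $O_P(n^{-1/2})=o_P(t)$. ∎

For Proposition 3 we use Le Cam's principle that superefficiency is confined to a null set, in the following form (van der Vaart, 1998, Theorem 8.9). Let a model indexed by an open subset of $\mathbb R^k$ be everywhere differentiable in quadratic mean, with nonsingular Fisher information $I_\beta$. Suppose $\sqrt n(T_n-v\cdot\beta)$ converges in law under every $\beta$. Then, for Lebesgue-almost every $\beta$, the limit is the convolution of $\mathcal N(0,v^\top I_\beta^{-1}v)$ with a probability law.

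*Proof of Proposition 3.* Put $D=(1,A,W_1,W_2)^\top$ and $\Sigma=\mathbb E[DD^\top]$. This matrix is invertible and does not depend on $\beta$.

Use folds of nearly equal size. Let $\hat\beta$ be the training average of $\Sigma^{-1}DY$, projected onto the closed parameter ball. The average is unbiased and projection does not increase its error, so $\mathbb E|\hat\beta-\beta|^2=O(1/n)$. Take $\hat Q_a=\hat\beta\cdot(1,a,W_1,W_2)$, and take $\hat g=\tilde g$, computed from (B.1).

On the closed ball, $|\theta|\ge1$ and $|\theta_1+\theta_2|\le1/5$. So $g$ and $\hat g$ lie in $[9/20,11/20]$. Moreover, $g$ is affine in $Q_0$ and $\hat\eta-\eta$ is bounded. Thus (G1)–(G4) and truncation hold.

Here $\phi=2\omega U$, so for every $\beta$,

$$
\sigma^2(\beta)=4\,\mathbb E\frac{g}{1-g}\le\frac{44}9 .
$$

This Gaussian linear model is differentiable in quadratic mean, with information $\Sigma$. Since $\mathbb E[A\mid W]$ is affine in $W$, it is also the linear projection of $A$ on $(1,W)$. The diagonal entry of $\Sigma^{-1}$ corresponding to $\tau$ is therefore

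$$
\frac1{\mathbb E\bigl(A-\mathbb E[A\mid W]\bigr)^2}=\frac1{1/4-1/16}=\frac{48}9 .
$$

A normal law with variance at most $44/9$ cannot be the convolution of $\mathcal N(0,48/9)$ with a probability law. ∎

## Appendix C. Additional Results

**Truncation cannot be omitted.** Step (f) of the published proof derives a uniform bound on $\hat g$ from (G3). It does so by bounding an expected supremum by a supremum of expectations, which is not valid. Without some such bound, even consistency can fail.

Use the distribution of Proposition 2 with $\hat\eta=\eta$, so that (4.3) holds. Divide $[-1,1]$ into $m=\lceil\sqrt n\rceil$ intervals of equal probability under $W_1$. Choose one of them, $J$, uniformly and independently of the data. Set $\hat g=1-n^{-2}$ when $W_1\in J$, and $\hat g=g$ otherwise.

The mean squared error of $\hat g$ is at most $1/m$ at each point, so (G1)–(G4) hold. Given $J$, each unit is a control with $W_1\in J$ with probability at least $1/(4m)$. So the sample contains such a unit with probability tending to one. On that event, given $J$ and all the $X_i$, the estimator $\hat\tau=\sum_i\hat\omega_iU_i/(n\hat p)$ is normal with standard deviation at least $(n^2-1)/n$. It is therefore inconsistent.

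**Finitely many conditional outcomes.** Assume conditions 1–5, and suppose $Q_0$ takes values in a finite set whose points are at least $d>0$ apart. Let $V$ be the point of this set nearest to $\hat Q_0$, with ties broken downward.

Then $|\hat Q_0-V|\le|\Delta|$. Also, $|V-Q_0|$ is at most $2|\Delta|$ and is either zero or at least $d$, so $|V-Q_0|\le4\Delta^2/d$. Write $\Delta=(\hat Q_0-V)+(V-Q_0)$. The first term is a function of $\hat\eta$, so conditioning on $\hat\eta$ in that term gives

$$
\bigl|P[\hat\omega\Delta]\bigr|\le\varepsilon^{-1}\Bigl(\|\tilde g-\hat g\|\,\|\Delta\|+\frac4d\|\Delta\|^2\Bigr)=o_P(n^{-1/2}).
$$

Hence $B_n=o_P(n^{-1/2})$, as stated in the remark after Theorem 1.
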